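\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[round]{natbib}
\date{}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{\it Remark\/}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{center}
{\LARGE Minimax Large Deviations of the Prediction Error in Nonparametric Regression on Functional Data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{3mm}\hrule\vspace{3mm}
{\small\noindent{\bf Abstract.}\\
We study the $L^2$ error in estimating a bounded H\"older regression operator of order at most one, when the errors are $N(0,\sigma^2)$ and the covariate has a known law on a separable Banach space. For every such law we find the exact minimax large deviations exponent at fixed levels. For every infinite-dimensional centered Gaussian law we also treat levels tending to zero. There is a sharp threshold $b_n$, defined by an entropy equation. At the level $\lambda b_n$, the minimax deviation probability tends to one if $\lambda<1$, and its logarithm is equivalent to $-(\lambda^2-1)nb_n^2/(2\sigma^2)$ if $\lambda>1$. The minimax quadratic risk is equivalent to $b_n^2$. These results need no condition on the norm or on the small ball probabilities. The order of $b_n$ is obtained under a frame condition and a small ball condition, both satisfied by Gaussian fields of Sobolev type in the supremum norm.}
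\vspace{4mm}\hrule

\section{Introduction}
Suppose that we observe independent pairs $(X_i,Y_i)$ from the model
\begin{equation}\label{model}
Y_i=r(X_i)+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where the covariates have law $\mu$ on a separable Banach space $(\X,\|\cdot\|)$ and the responses are real. The standard estimate of $r$ is the functional Nadaraya--Watson estimator, whose behavior is governed by small ball probabilities such as $\phi(h)=\mu\{x:\|x\|\le h\}$; see \cite{FV}. Its pointwise and uniform large deviations were studied by \cite{Cherfi} and \cite{LO}.

\cite{Cherfi} also raised the problem of finding a minimax risk of Bahadur type, that is, the smallest deviation probability which an estimator can guarantee over a class $\F$ of operators. We consider this problem for the prediction error. With $\|\cdot\|_2$ the norm of $L^2(\mu)$, set
\begin{equation}\label{Bn}
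\B_n(\lambda)=\inf_{\widehat r}\sup_{r\in\F}P_r\big(\|\widehat r-r\|_2>\lambda\big).
\end{equation}
The infimum is over all estimators, and these may depend on $\mu$ and $\F$.

For a real covariate, \cite{Kor} introduced this criterion and found exact asymptotics for the pointwise and supremum losses. A general theory of large deviation efficiency is given by \cite{PS}. For functional covariates, the minimax literature concerns rates. \cite{Mas} gives pointwise lower bounds. \cite{Meister} obtains logarithmic rates for the least favorable design on a compact set, and asks whether sharp asymptotics are possible. For Lipschitz operators and a fixed product design on a Hilbert space, \cite{AMP} give upper and lower bounds, and \cite{Liu} finds the order of the risk for Gaussian or uniform coordinates with polynomially decreasing variances. Related entropy estimates are due to \cite{Lan} and \cite{BK}. In general, the entropy equation of Le Cam and Birg\'e gives the minimax risk only up to constants, and under a regularity condition on the entropy; see \cite{YB}.

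Our purpose is to determine $\log\B_n(\lambda)$ with its exact constant. We first do so at a fixed level, for an arbitrary design. The main result, Theorem \ref{main}, covers every infinite-dimensional Gaussian design and follows $\B_n(\lambda)$ down to the level at which estimation becomes impossible. In particular, for these designs the entropy equation gives the minimax risk with constant one. The reason is Theorem \ref{rapid}: whatever the norm and the covariance, the metric entropy of the H\"older class is rapidly varying.

\section{Results}\label{results}
We work with the following conditions.
\begin{enumerate}
\item[(C.1)] The errors are $N(0,\sigma^2)$, with $\sigma>0$, and are independent of the covariates.
\item[(C.2)] For some $L,M>0$ and $0<\beta\le1$, $\F$ is the class of all $f:\X\to[-M,M]$ such that $|f(x)-f(y)|\le L\|x-y\|^\beta$ for all $x,y$.
\item[(C.3)] The law $\mu$ is centered Gaussian and its support is infinite-dimensional.
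\end{enumerate}
For $0\le\lambda\le M$, define the rate function
\begin{equation}\label{Gamma}
\Gamma(\lambda)=\inf\Big\{-\log\int e^{-v^2/(2\sigma^2)}\dd\mu\ :\ v\in\F,\ \|v\|_2\ge\lambda\Big\}.
\end{equation}
Under (C.3), put $s^2=\sup\{\int u^2\dd\mu:u\in\X^*,\ \|u\|\le1\}$. Throughout, $Z$ is a standard normal variable and $\Phi$ is its distribution function. We begin with fixed levels.

\begin{theorem}\label{fixed}
Assume {\rm(C.1)} and {\rm(C.2)}, and let $0<\lambda<M$.
\begin{enumerate}
\item[\rm(a)] For every law $\mu$,
\[
\lim_{n\to\infty}\frac1n\log\B_n(\lambda)=-\Gamma(\lambda).
\]
\item[\rm(b)] Under {\rm(C.3)}, $\Gamma$ is the same as for a real $N(0,s^2)$ covariate, and $\Gamma(t)\sim t^2/(2\sigma^2)$ as $t\to0$.
\item[\rm(c)] Under {\rm(C.3)} with $\beta=1$, let $v_t(z)=\min\{M,Ls(z-t)_+\}$ and choose $t$ so that $\E v_t(Z)^2=\lambda^2$. Then $\Gamma(\lambda)=-\log\E\exp\{-v_t(Z)^2/(2\sigma^2)\}$.
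\end{enumerate}
\end{theorem}

To let the level tend to zero, we need the size of $\F$. Let $H(t)$ be the logarithm of the least number of closed balls of radius $t$ in $L^2(\mu)$ which cover $\F$, and set
\begin{equation}\label{bn}
b_n=\inf\{t>0:H(t)\le nt^2\}.
\end{equation}

\begin{theorem}\label{rapid}
Assume {\rm(C.2)} and {\rm(C.3)}. For every $\epsilon>0$,
\[
\lim_{t\to0}\frac{H((1+\epsilon)t)}{H(t)}=0.
\]
\end{theorem}

\begin{theorem}\label{main}
Assume {\rm(C.1)--(C.3)}, and let $\lambda_n>0$ satisfy $\limsup\lambda_n<M$.
\begin{enumerate}
\item[\rm(a)] If $\limsup\lambda_n/b_n<1$, then $\B_n(\lambda_n)\to1$.
\item[\rm(b)] If $\liminf\lambda_n/b_n>1$, then
\begin{equation}\label{profile}
\log\B_n(\lambda_n)=-(1+o(1))\,n\,\Gamma\Big(\sqrt{\lambda_n^2-b_n^2}\Big).
\end{equation}
\item[\rm(c)] $\displaystyle\inf_{\widehat r}\sup_{r\in\F}\E_r\|\widehat r-r\|_2^2=(1+o(1))\,b_n^2$.
\end{enumerate}
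A single sequence of estimators, not depending on $\sigma$, attains {\rm(c)}, and attains {\rm(b)} whenever $\lambda_n\to0$.
\end{theorem}
In particular, for every $\lambda>0$,
\[
\lim_{n\to\infty}\frac{1}{nb_n^2}\log\B_n(\lambda b_n)=-\frac{(\lambda^2-1)_+}{2\sigma^2}.
\]

\begin{remark}
\begin{itemize}
\item[(i)] In (\ref{profile}) the norm and the covariance enter only through $s$ and $b_n$. A part $b_n^2$ of the squared error cannot be avoided, and only the remainder has to be produced by a large deviation.
\item[(ii)] The minimax risk is asymptotically independent of $\sigma$. This is an effect of the infinite dimension: the classical risk on a cube of dimension $d$ has order $(\sigma^2/n)^{2\beta/(2\beta+d)}$.
\item[(iii)] Our estimators are built on nets of $\F$. We make no claim of computational efficiency.
\end{itemize}
\end{remark}

The order of $b_n$ can be found under two further conditions. Let $(\Hh,\langle\cdot,\cdot\rangle,|\cdot|)$ be the Cameron--Martin space of $\mu$, and let $\alpha>0$.
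\begin{enumerate}
\item[(C.4)] There are $e_1,e_2,\ldots\in\Hh$ and $\kappa\ge1$ such that, for all $g\in\Hh$, $l\ge0$ and $a_j\in[-1,1]$,
\[
\kappa^{-1}|g|^2\le\sum_j\langle g,e_j\rangle^2\le|g|^2,\qquad
\Big\|\sum_{2^l\le j<2^{l+1}}a_je_j\Big\|\le\kappa2^{-l\alpha}.
\]
\item[(C.5)] $-\log\phi(h)\asymp h^{-1/\alpha}$ as $h\to0$.
\end{enumerate}

\begin{theorem}\label{order}
Assume {\rm(C.2)--(C.5)}. Then $\log H(t)\asymp t^{-1/(\beta(\alpha+1))}$ as $t\to0$, and
\[
b_n\asymp(\log n)^{-\beta(\alpha+1)}.
\]
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(i)] Condition {\rm(C.4)} does not ask for independent coordinates along the $e_j$. It depends on the norm of $\Hh$ only up to equivalence. We do not know whether it can be omitted, and we do not obtain an explicit constant for $b_n$.
\item[(ii)] Suppose that $\Hh$ is the Sobolev space $W^{m,2}([0,1]^D)$ with real $m>D/2$, and that $\X$ is $C([0,1]^D)$ or $L^p([0,1]^D)$, $1\le p<\infty$. Both conditions hold with $\alpha=m/D-1/2$. For {\rm(C.4)}, restrict to the cube a smooth compactly supported wavelet basis, suitably normalized in $W^{m,2}(\mathbb R^D)$. Condition {\rm(C.5)} follows from the entropy $\epsilon^{-D/m}$ of the Sobolev ball \citep{KL,LL}. For the subspace $\{g(0)=0\}$, use $e_j-e_j(0)$. This covers fractional Brownian motion and all stationary fields with spectral density comparable to $(1+|\xi|)^{-2m}$.
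\item[(iii)] A Hilbert space with covariance eigenvalues of order $j^{-2\alpha-1}$ is also covered. There, for $\beta=1$, the order of the risk is due to \cite{Liu}.
\end{itemize}
\end{remark}

\section{Proofs}
The class $\F$ is convex. It is compact in $L^2(\mu)$, by the Arzel\`a--Ascoli argument and dominated convergence. Projection onto $\F$ does not increase the distance to any of its points, so we may and do take the centers of its coverings in $\F$. We write $\|Y-f\|_n^2=n^{-1}\sum_i(Y_i-f(X_i))^2$, and similarly for other empirical norms. Mutual information is denoted by $I(\cdot\,;\cdot)$.

\subsection{Proof of Theorem \ref{fixed}}
\noindent(a) In (\ref{Gamma}) we may assume that $v\ge0$ and $\|v\|_2=\lambda$. Replacing $v$ by $(1-a)v+aM$, with $0\le a\le1$, shows that
\[
\Gamma\Big(\sqrt{\lambda^2+a^2(M^2-\lambda^2)}\Big)\le\Gamma(\lambda)+aM^2/\sigma^2.
\]
Thus the nondecreasing function $\Gamma$ is continuous on $[0,M)$. It is positive on $(0,M)$, since $\F$ is uniformly bounded.

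If $v\in\F$ and $\|v\|_2>\lambda$, the balls of radius $\lambda$ around $v$ and $-v$ are disjoint. An estimator therefore gives a test between $P_v$ and $P_{-v}$. By Chernoff's theorem \citep[Section 3.4]{DZ}, the least sum of the two error probabilities has exponent
\[
\log\min_{0\le a\le1}\int e^{-2a(1-a)v^2/\sigma^2}\dd\mu=\log\int e^{-v^2/(2\sigma^2)}\dd\mu .
\]
With the continuity of $\Gamma$, this proves the lower bound.

For the upper bound, fix $0<\eta<\lambda$ and a finite $\eta$-net $\mathcal N\subset\F$. Order its elements by increasing $\|Y-f\|_n$. Take the longest initial segment contained in a ball of radius $\lambda-\eta$, and let $\widehat r$ be the center of that ball.

Call $D\subset\mathcal N$ \emph{wide} if it lies in no such ball. By the minimax theorem,
\[
\min_c\max_{f\in D}\|f-c\|_2^2=\max_\pi\min_c\E_\pi\|f-c\|_2^2,
\]
where $\pi$ ranges over laws on $D$. So each wide $D$ carries a law $\pi$ whose pointwise standard deviation $v(x)=\{{\rm Var}_\pi f(x)\}^{1/2}$ satisfies $\|v\|_2>\lambda-\eta$. Since standard deviation is a seminorm, $v\in\F$. Put $m=\E_\pi f$, so that $\E_\pi(Y-f)^2=(Y-m)^2+v^2$.

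Choose $g\in\mathcal N$ with $\|g-r\|_2\le\eta$. If $\|\widehat r-r\|_2>\lambda$, the initial segment ending at $g$ is wide. For this segment,
\[
\|Y-g\|_n^2-\|Y-m\|_n^2-\|v\|_n^2\ge0 .
\]
For a fixed wide $D$, apply the exponential Markov inequality with parameter $n/(2\sigma^2)$ and integrate out the errors. The last event has probability at most
\[
\Big(\int\exp\Big\{\frac{2(r-g)(m-g)-v^2}{2\sigma^2}\Big\}\dd\mu\Big)^n
\le\big(e^{-\Gamma(\lambda-\eta)}+C\eta\big)^n,
\]
where $C$ depends only on $M$ and $\sigma$. The number of sets $D$ does not depend on $n$. Let $n\to\infty$ and then $\eta\to0$.

\medskip\noindent(b) The Gaussian isoperimetric inequality \citep[Section 4.3]{Bog} gives, for Borel sets $A$ and $y\ge0$,
\begin{equation}\label{iso}
\mu(A)\ge\Phi(z)\quad\Longrightarrow\quad\mu\{x:\dist(x,A)\le sy\}\ge\Phi(z+y).
\end{equation}
For $v\in\F$ let $q(z)=\inf\{a:\mu(v\le a)\ge\Phi(z)\}$. Then $q(Z)$ has the law of $v$, and (\ref{iso}) gives $0\le q(z+y)-q(z)\le L(sy)^\beta$. Conversely, let $|q|\le M$ have this modulus of continuity, and let $u$ attain the supremum defining $s$. Then $q(u/s)\in\F$, and it has the law of $q(Z)$. This proves the first assertion.

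We next show that
\begin{equation}\label{omega}
\omega(t):=\sup\Big\{\int(f-g)^4\dd\mu:f,g\in\F,\ \|f-g\|_2\le t\Big\}=o(t^2)\qquad(t\to0).
\end{equation}
Fix $\eta>0$ and put $\delta=f-g$. We have $\mu(|\delta|>\eta/2)\le p:=4t^2/\eta^2$. By (\ref{iso}) with $sy=(\eta/4L)^{1/\beta}$,
\[
\mu(|\delta|>\eta)\le\Phi(\Phi^{-1}(p)-y)=o(p).
\]
Hence $\omega(t)\le\eta^2t^2+o(t^2)$, which proves (\ref{omega}). The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ now gives $\Gamma(t)\ge(1-o(1))t^2/(2\sigma^2)$. The constant $v=t$ gives the opposite bound.

\medskip\noindent(c) Let $q\ge0$ be the nondecreasing function found in (b), with $\E q(Z)^2=\lambda^2$. The difference $v_t-q$ is nonpositive where $v_t=0$, nonnegative where $v_t=M$, and nondecreasing in between. So for some $z_0$ it is nonpositive before $z_0$ and nonnegative after. For the convex function $\chi(x)=e^{-x/(2\sigma^2)}$ it follows that
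\[
\chi(v_t^2)-\chi(q^2)\ge\chi'(q^2)(v_t^2-q^2)\ge\chi'(q(z_0)^2)(v_t^2-q^2).
\]
The right side has mean zero at $Z$. Thus $v_t$ is optimal.

\subsection{Proof of Theorem \ref{rapid}}
We shall store many independent members of $\F$ in a single member, in such a way that each can be read back with almost no loss of accuracy. The following lemma turns the resulting information bound into a covering. The use of a game to relate information and coverings goes back to \cite{MP}.

\begin{lemma}\label{cover}
Let $\mathcal G$ be a compact subset of a Hilbert space, contained in a ball of radius $At$, where $A\ge1$. Suppose that for every finitely supported law $\pi$ on $\mathcal G$ there is a random pair $(f,\widehat f)$ with
\[
f\sim\pi,\qquad I(f;\widehat f)\le J,\qquad P(\|f-\widehat f\|\le t)\ge c>0 .
\]
Then, for $0<\epsilon\le1$, $\mathcal G$ is covered by $N$ balls of radius $(1+2\epsilon)t$, where
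\[
\log N\le2(J+1)/c+\log(26A^4/\epsilon^2).
\]
\end{lemma}

\noindent{\it Proof.} Assume that the given ball is centered at $0$, and let $\mathcal G_0\subset\mathcal G$ be a finite $\epsilon t$-net. Let $p$ be the probability of $\{\|f-\widehat f\|\le t\}$ under the product of the marginal laws. Data processing gives $c\log(1/p)\le J+\log2$. So every law on $\mathcal G_0$ gives mass at least $p_0=e^{-(J+1)/c}$ to some ball of radius $t$.

Balls cut only finitely many subsets from $\mathcal G_0$. By the minimax theorem for finite games, there is a random center $g$, with $\|g\|\le2At$, such that $P(\|g-f\|\le t)\ge p_0$ for every $f\in\mathcal G_0$. Take independent copies $g_1,\ldots,g_N$. Let $\chi$ equal $1$ on $[0,t^2]$, vanish beyond $(1+\epsilon)^2t^2$, and be affine in between. By symmetrization and contraction \citep[Chapter 4]{LT}, with independent signs $\zeta_i$,
\begin{align*}
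&\E\max_{f\in\mathcal G_0}\Big\{\E\chi(\|g-f\|^2)-\frac1N\sum_i\chi(\|g_i-f\|^2)\Big\}\\
&\qquad\le\frac1{\epsilon t^2N}\E\max_{f\in\mathcal G_0}\sum_i\zeta_i\big(\|f\|^2-2\langle g_i,f\rangle\big)\le\frac{5A^2}{\epsilon\sqrt N}.
\end{align*}
Take the least integer $N>25A^4/(\epsilon p_0)^2$, so that the last bound is less than $p_0$. For some realization, every $f\in\mathcal G_0$ is then within $(1+\epsilon)t$ of some $g_i$. \hfill$\Box$

\medskip
H\"older functions extend from a closed subspace with the same constants, so we may assume that $\mu$ has full support. Fix $0<\epsilon<1$, $A\ge1$ and $\gamma>0$. In Steps 1--4 we prove that
\begin{equation}\label{key}
H((1+\epsilon)^6t)\le H(At)+\gamma H(t)\qquad\text{for all small }t.
\end{equation}

\noindent{\it Step 1: an operator which expands volume but hardly expands length.}
Let $\Sigma:\X^*\to\X$ be the covariance operator, which has infinite rank. Take a $j$-dimensional subspace of its range. By the theorem of \cite{KS}, there is a projection $P$ of $\X$ onto this subspace with $\|P\|\le\sqrt j$. Write $Px=\sum_{i\le j}u_i(x)\Sigma u_i'$, with $u_i,u_i'\in\X^*$.

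Let $\xi=(\xi_1,\ldots,\xi_d)$ be an $L^2(\mu)$-orthonormal basis of the span of the $u_i$ and $u_i'$. We identify $x$ with $(\xi(x),x^\perp)$, where $x^\perp=x-\sum_i\xi_i(x)\Sigma\xi_i$. Under $\mu$ the two components are independent, and $\xi$ has the standard normal density $\varphi$ on $\mathbb R^d$. The operator ${\rm Id}+\epsilon P/\sqrt j$ has norm at most $1+\epsilon$ and has the form
\[
(\xi,x^\perp)\mapsto(S\xi,x^\perp),\qquad \det S=(1+\epsilon/\sqrt j)^j .
\]
Put $K=\lceil\det S\rceil-1$ and define $\theta>1$ by $\theta^dK=\det S$. By choosing $j$ large we make $K$ as large as we wish, and $\theta^d\le1+\epsilon$.

\medskip\noindent{\it Step 2: $K$ copies of the space inside itself.}
For $\rho>0$, tile $\mathbb R^d$ by the cells $D_k=\rho S^{-1}(k+[0,1)^d)$, $k\in\mathbb Z^d$. Each cube $\theta^{-1}\rho(l+[0,1)^d)$, $l\in\mathbb Z^d$, has the volume of $K$ cells, so any $q$ of these cubes meet at least $Kq$ cells. Hall's marriage theorem for families of finite sets gives an injection $(l,i)\mapsto k(l,i)$ from $\mathbb Z^d\times\{1,\ldots,K\}$ to $\mathbb Z^d$, not depending on $\rho$, such that $D_{k(l,i)}$ meets the cube with index $l$.

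Let $U$ be uniform on $[0,1)^d$ and put $Q_l=\rho(l+U+[0,1)^d)$. We also write $D_k$ and $Q_l$ for the corresponding cylinders in $\X$. The map
\[
T_{l,i}(\xi,x^\perp)=\big(S\xi+\rho(l+U-k(l,i)),\,x^\perp\big)
\]
is a $(1+\epsilon)$-Lipschitz bijection of $D_{k(l,i)}$ onto $Q_l$. For $y\in Q_l$ put $x_i(y)=T_{l,i}^{-1}y$.

If $\xi$ and $\xi'$ are the first components of $x_i(y)$ and $y$, then $|\theta\xi-\xi'|\le C_0\rho$, where $C_0$ depends only on $S$. Hence
\[
|\xi|^2-|\xi'|^2\le\sup_{z\ge0}\big\{(z+C_0\rho)^2/\theta^2-z^2\big\}=\frac{C_0^2\rho^2}{\theta^2-1}.
\]
Fix $\rho$ so small that $\varphi(\xi')\le(1+\epsilon)\varphi(\xi)$ always holds. The cells $D_{k(l,i)}$ are disjoint. A change of variables therefore gives, for every measurable $G\ge0$ and every value of $U$,
\begin{equation}\label{change}
\frac1K\sum_{i=1}^K\int G(x_i(y))\dd\mu(y)\le\frac{\det S}{K}(1+\epsilon)\int G\dd\mu\le(1+\epsilon)^2\int G\dd\mu .
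\end{equation}

\medskip\noindent{\it Step 3: storing $K$ functions in one.}
Fix $g\in\F$ and a finitely supported law $\pi$ on $\mathcal G=\{f\in\F:\|f-g\|_2\le At\}$. Let $0<\eta\le M$, to be chosen below, and let $\tau(a)=\dist(a,2\eta\mathbb Z)\in[0,\eta]$. Take $f_1,\ldots,f_K$ with law $\pi$ and $V$ uniform on $[0,2\eta)$, independent of each other and of $U$. For $x\in D_{k(l,i)}$ define
\[
F(x)=\min\Big\{\frac{\tau(f_i(T_{l,i}x)+V)}{1+\epsilon},\ L\dist\big(x,\X\setminus D_{k(l,i)}\big)^\beta\Big\},
\]
and put $F=0$ on the unused cells. Within a cell, both terms are $\beta$-H\"older with constant $L$. If $x$ and $x'$ lie in different cells, both $F(x)$ and $F(x')$ belong to $[0,L\|x-x'\|^\beta]$. Thus $F\in\F$. Let $\widehat F$ be its nearest point in a fixed $t$-net of cardinality $e^{H(t)}$.

\medskip\noindent{\it Step 4: reading them back.}
Call $y$ \emph{regular} if $\xi(y)$ is at distance at least $\rho'$ from the boundary of its cube $Q_l$, and $\dist(g(y)+V,\eta\mathbb Z)\ge\eta'$. Choose $\rho'>0$ so that the first requirement fails with probability at most $\epsilon/(2A^2)$. Since $x\mapsto S\xi(x)$ is a bounded linear map, we can then choose $\eta$ so small that
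\[
(1+\epsilon)F(x_i(y))=\tau(f_i(y)+V)\qquad\text{at every regular }y.
\]
Finally put $\eta'=\epsilon\eta/(4A^2)$. Each fixed $y$ is now irregular with probability at most $\epsilon/A^2$. None of these choices depends on $t$, $g$ or $\pi$.

At an irregular point put $\widehat f_i(y)=g(y)$. At a regular point, $a\mapsto\tau(a+V)$ is an isometry on $[g(y)-\eta',g(y)+\eta']$. Let $\widehat f_i(y)$ be the point of this interval whose image is nearest to $(1+\epsilon)\widehat F(x_i(y))$. If $f_i(y)$ lies in the interval, then
\[
|\widehat f_i(y)-f_i(y)|\le(1+\epsilon)\,|\widehat F-F|(x_i(y)).
\]
Otherwise the error is at most $2|f_i(y)-g(y)|\le2(f_i(y)-g(y))^2/\eta'$. Using (\ref{change}), the independence of $f_i$ and $(U,V)$, and (\ref{omega}), we obtain for all small $t$
\begin{equation}\label{dist}
\frac1K\sum_i\E\|\widehat f_i-f_i\|_2^2\le(1+\epsilon)^4t^2+\epsilon t^2+\frac{4\omega(At)}{\eta'^2}\le(1+\epsilon)^6t^2 .
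\end{equation}

Each $\widehat f_i$ is a function of $(\widehat F,U,V)$. By independence,
\[
\sum_iI(f_i;\widehat f_i)\le I(f_1,\ldots,f_K;\widehat F\mid U,V)\le H(t).
\]
Choose an index uniformly and independently, and call the corresponding pair $(f,\widehat f)$. Then $f\sim\pi$ is independent of the index, so $I(f;\widehat f)\le H(t)/K$. By (\ref{dist}) and Markov's inequality, $\|f-\widehat f\|_2\le(1+\epsilon)^4t$ with probability at least $c=1-(1+\epsilon)^{-2}$. Apply Lemma \ref{cover} for each $g$ in a minimal $At$-net of $\F$. This gives
\[
H((1+\epsilon)^6t)\le H(At)+\frac{2H(t)}{cK}+\frac2c+\log\frac{26A^4}{\epsilon^2}.
\]
Since $K$ can be arbitrarily large and $H(t)\to\infty$, (\ref{key}) follows.

\medskip\noindent{\it Step 5: conclusion.}
The class $\F$ contains a H\"older ball of functions of two Gaussian coordinates. The classical packing by bumps on the unit square gives
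\begin{equation}\label{crude}
H(t)\ge c_0t^{-2}\qquad\text{for small }t,\text{ with }c_0>0.
\end{equation}
So there are arbitrarily small $t$ with $H(2t)\ge2H(4t)$, since otherwise $H(t)=O(1/t)$. By (\ref{key}), $H(2t)\le H(4t)+H(t)/4$ for all small $t$. Hence $H(2t)\ge2H(4t)$ implies $H(t)\ge2H(2t)$, and by induction $H$ at least doubles at each step of some dyadic sequence tending to zero.

By monotonicity, $H(2^{m+1}t)\le2^{-m}H(t)$ for each fixed $m$ and all small $t$. Taking $A=2^{m+1}$ in (\ref{key}), we get
\[
\limsup_{t\to0}\frac{H((1+\epsilon)^6t)}{H(t)}\le2^{-m}+\gamma.
\]
As $m$, $\gamma$ and $\epsilon$ are arbitrary, the theorem is proved.

\subsection{Proof of Theorem \ref{main}}
We have $0<b_n\to0$, with $H(t)\le nt^2$ for $t>b_n$ and $H(t)>nt^2$ for $t<b_n$. Theorem \ref{rapid} and (\ref{crude}) therefore give, for $0<\epsilon<1$,
\begin{equation}\label{sharp}
\frac{H((1+\epsilon)b_n)}{nb_n^2}\to0,\qquad\frac{H((1-\epsilon)b_n)}{nb_n^2}\to\infty,\qquad\frac{\log(1/b_n)}{nb_n^2}\to0 .
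\end{equation}

\noindent(a) Let $0<\epsilon<1/3$ and $t=(1-3\epsilon)b_n$. Suppose that along a subsequence there are estimators with $P_r(\|\widehat r-r\|_2\le t)\ge c>0$ for all $r\in\F$. As in \cite{YB}, compare $P_r$ with the uniform mixture of the laws $P_g$ over a minimal $2b_n$-net. For any prior on $r$, this gives
\[
I(r;\widehat r)\le H(2b_n)+2nb_n^2/\sigma^2=O(nb_n^2).
\]
Lemma \ref{cover}, with $\mathcal G=\F$ and $A=M/t$, yields $H((1-\epsilon)b_n)=O(nb_n^2)$. This contradicts (\ref{sharp}).

\medskip\noindent(b) It suffices to consider subsequences along which $\lambda_n$ converges. If the limit is positive, the result follows from Theorem \ref{fixed}(a), the monotonicity of $\B_n$ and the continuity of $\Gamma$. So let $\lambda_n\to0$. By Theorem \ref{fixed}(b), we must prove
\begin{equation}\label{goal}
\log\B_n(\lambda_n)\sim-\frac{n(\lambda_n^2-b_n^2)}{2\sigma^2}.
\end{equation}
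Note that $\lambda_n^2=O(\lambda_n^2-b_n^2)$.

For the lower bound, fix $0<\epsilon<1$ and an estimator $\widehat r$. Part (a) holds for every noise level, with the same $b_n$. After rescaling, it shows that for large $n$ there is $r\in(1-\epsilon)\F$ with
\[
P_r\big(\|\widehat r-r\|_2>(1-\epsilon)^2b_n\big)\ge1/2.
\]
Put $a^2=\lambda_n^2-(1-\epsilon)^4b_n^2$, with $a>0$. Then $r\pm a\in\F$ for large $n$. By the parallelogram identity, for one of the two signs the event $\{\|\widehat r-(r\pm a)\|_2>\lambda_n\}$ has $P_r$-probability at least $1/4$. By the Neyman--Pearson lemma, its probability under $P_{r\pm a}$ is at least
\[
\Phi\big(\Phi^{-1}(1/4)-\sqrt n\,a/\sigma\big)=\exp\{-(1+o(1))na^2/(2\sigma^2)\}.
\]
Letting $\epsilon\to0$ proves the lower bound in (\ref{goal}).

For the upper bound we use a discrete form of $Q$-aggregation \citep{DRZ}. By (\ref{sharp}), there are $t=t_n\sim b_n$ and integers $k=k_n\to\infty$ with $kH(t)=o(nb_n^2)$. Let $\mathcal N\subset\F$ be a minimal $t$-net. Minimize
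\[
k\|Y-\bar f\|_n^2+\frac1k\sum_{i=1}^k\|Y-f_i\|_n^2,\qquad\bar f=\frac1k\sum_{i=1}^kf_i,
\]
over $(f_1,\ldots,f_k)\in\mathcal N^k$, and let $\widehat r=\bar f$ at a minimizer. Take $g\in\mathcal N$ with $\|g-r\|_2\le t$, and put
\[
\Delta=\|Y-g\|_n^2-\|Y-\widehat r\|_n^2,\qquad D=\|g-\widehat r\|_n^2,\qquad W=\frac1k\sum_i\|f_i-\widehat r\|_n^2 .
\]
Replace $f_i$ by $g$ and average over $i$. The first term of the criterion changes by $\Delta-D+(D+W)/k$, and the second by $(\Delta-W)/k$. The sum is nonnegative, so $\Delta\ge c_kD$, where $c_k=(k-1)/(k+1)$.

Let $f$ be one of the at most $e^{kH(t)}$ possible values of $\widehat r$. The exponential Markov inequality with parameter $nc_k/(2\sigma^2)$ gives
\begin{align*}
P_r(\widehat r=f)&\le P_r\big(\|Y-g\|_n^2-\|Y-f\|_n^2\ge c_k\|f-g\|_n^2\big)\\
&\le\Big(\int\exp\Big\{\frac{c_k}{2\sigma^2}\big[(g-r)^2-(f-r)^2\big]\Big\}\dd\mu\Big)^n .
\end{align*}
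Suppose that $\|f-r\|_2>\lambda\ge t$. The integral increases if $f$ is replaced by the point of the segment $[r,f]\subset\F$ at distance $\lambda$ from $r$. Since $e^x\le1+x+Cx^2$ on bounded sets, we obtain
\begin{equation}\label{upper}
\sup_{r\in\F}P_r(\|\widehat r-r\|_2>\lambda)\le\exp\Big\{kH(t)-\frac{nc_k}{2\sigma^2}(\lambda^2-t^2)+Cn\,\omega(\lambda)\Big\},
\end{equation}
with $C$ depending only on $M$ and $\sigma$. Together with (\ref{omega}), this completes the proof of (\ref{goal}).

\medskip\noindent(c) The lower bound follows from (a). By (\ref{upper}), for each $\epsilon>0$ there is $c>0$ such that the risk of $\widehat r$ is at most $(1+\epsilon)^2b_n^2+4M^2e^{-cnb_n^2}$ for large $n$. The last term is $o(b_n^2)$ by (\ref{sharp}).

\subsection{Proof of Theorem \ref{order}}
By (\ref{bn}), it is enough to estimate $H$.

\medskip\noindent{\it Lower bound.}
Let $h$ be small, $z=\{-2\log\phi(h)\}^{1/2}$ and $N=\lceil\phi(h)^{-2}\rceil$. By the isoperimetric inequality, the $h$-neighborhood of $\{g\in\Hh:|g|\le z\}$ has measure at least $1/2$. By the Cameron--Martin formula, each ball of radius $h$ centered in this set has measure at least $\phi(h)^2$. A maximal packing, as in \cite{KL}, thus gives points $x_1,\ldots,x_N$, possibly repeated, whose balls of radius $3h$ cover half of the mass.

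We use the exponential shifts of \cite{MPX}. Let $E_i$ be independent standard exponential variables, $a=h/\log N$, and
\begin{align*}
d_i(x)&=\|x-x_i\|-aE_i,\\
g_i(x)&=\min\big\{a,\ (\min_{k\ne i}d_k(x)-d_i(x))_+,\ (7h-\|x-x_i\|)_+\big\}.
\end{align*}
The $g_i$ are $2$-Lipschitz, and at most one is nonzero at each point. By lack of memory, the two smallest $d_i(x)$ differ by at least $a$ with probability at least $e^{-1}$. Also $\max E_i\le3\log N$ with probability at least $1-N^{-2}$. If both events occur and $x$ is covered, then $g_i(x)=a$ for some $i$. So for some realization the sets $A_i=\{g_i=a\}$ have total measure at least $1/8$. By Anderson's inequality, each has measure at most $\phi(7h)$.

Let $f=\frac L2\max_i\zeta_ig_i^\beta\in\F$, with independent fair bits $\zeta_i$. For any fixed $g\in L^2(\mu)$, at least one value of $\zeta_i$ makes $\int_{A_i}(f-g)^2\dd\mu\ge\mu(A_i)(La^\beta/4)^2$. By Hoeffding's inequality, $\|f-g\|_2\le La^\beta/24$ with probability at most $\exp\{-1/(512\phi(7h))\}$. Hence
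\[
H(La^\beta/24)\ge\frac1{512\,\phi(7h)} .
\]
Under (C.5) we have $a\asymp h^{1+1/\alpha}$, and the lower bound follows.

\medskip\noindent{\it Upper bound.}
Condition (C.4) controls sums of absolute directional derivatives. Such sums were used by \cite{Austin} for functions on product spaces which are Lipschitz in the maximum norm. Here a trace estimate replaces the product structure. Fix a large integer $d$ and put $\rho=d^{-\alpha-1}$. Constants $C,C_1,C_2$ do not depend on $d$.

For a contraction $R$ on $\Hh$, let $\Lambda(R)$ be its second quantization, the contraction of $L^2(\mu)$ acting as $R^{\otimes k}$ on the $k$th chaos \citep[Chapter 4]{Janson}. Then $\Lambda(RR')=\Lambda(R)\Lambda(R')$. If $R$ has finite rank and norm less than one, the Hilbert--Schmidt norm of $\Lambda(R)$ is
\[
J(R)=\det(1-R^*R)^{-1/2}.
\]

\noindent{\it Step 1: energy.}
Let $\delta$ be bounded and $1$-Lipschitz. It belongs to the Gaussian Sobolev space, and almost everywhere $|\langle\nabla\delta,g\rangle|\le\|g\|$ for all $g\in\Hh$ \citep[Section 5.11]{Bog}. This confines $\nabla\delta$ to a fixed compact subset of $\Hh$. Write $\partial_j\delta=\langle\nabla\delta,e_j\rangle$. By (C.4),
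\begin{equation}\label{block}
\sum_{2^l\le j<2^{l+1}}|\partial_j\delta|\le\kappa2^{-l\alpha}.
\end{equation}
For an operator $0\le B\le1$ on $\Hh$, put $\mathcal E_B(\delta)=\int\delta\,(\delta-\Lambda(1-B)\delta)\dd\mu$. Comparing on each chaos gives
\begin{equation}\label{E1}
\|\delta-\Lambda(1-B)\delta\|_2^2\le\mathcal E_B(\delta)\le\int\langle B\nabla\delta,\nabla\delta\rangle\dd\mu .
\end{equation}
For $B=4^{-i}e_j\otimes e_j$, with $i\ge0$, we also have
\begin{equation}\label{E2}
\mathcal E_B(\delta)\le2^{2-i}\int|\delta|\,|\partial_j\delta|\dd\mu .
\end{equation}
To see this, assume $e_j\ne0$. Obtain $X_a$ from $X\sim\mu$ by replacing its coordinate $Z$ along $e_j/|e_j|$ with $Z\cos a+Z'\sin a$, where $Z'$ is an independent copy of $Z$. Let $\cos a_0=1-4^{-i}|e_j|^2$, so that $0\le a_0\le2^{1-i}|e_j|$. Mehler's formula gives $\mathcal E_B(\delta)=\frac12\E(\delta(X_0)-\delta(X_{a_0}))^2$. Now use $\frac12(x-y)^2\le\big|x|x|-y|y|\big|$ and differentiate in $a$. The derivative of the coordinate is standard normal and independent of $X_a$, which gives (\ref{E2}).

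By (\ref{E1}) and compactness, there is a finite rank operator $R_0$, of norm less than one, with $\|\delta-\Lambda(R_0)\delta\|_2\le\rho$ for all such $\delta$. Put $w_j=(j/d)^{2\alp� }$ for $j\le d$ and $w_j=(j/d)^{\alpha/2}$ for $j>d$. For parameters $i_0,W,m$ to be chosen, consider the following finitely many operators $B$ and rates $c_B$:
\begin{align*}
B&=4^{-i}e_j\otimes e_j,& c_B&=2^{i/2}w_j\qquad(0\le i\le i_0,\ j\le m),\\
B&=\sum_{j>m}e_j\otimes e_j,& c_B&=W.
\end{align*}
Let $\mathcal L=\sum_Bc_B(1-\Lambda(1-B))$. Given $W$, we take $m$ so large that $Wm^{-2\alpha}\le d\rho^2$. Then (\ref{block})--(\ref{E2}) yield
\begin{equation}\label{energy}
\int\delta\,\mathcal L\delta\dd\mu\le Cd\,(\rho\|\delta\|_2+\rho^2).
\end{equation}

\noindent{\it Step 2: trace.}
Let $R_t$ start at $R_0$ and jump from $R$ to $(1-B)R$ at rate $c_B$. Then $e^{-t\mathcal L}\Lambda(R_0)=\E\Lambda(R_t)$. For a state $R$, put
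\[
Q=R(1-R^*R)^{-1}R^*,\qquad q_j=\langle Qe_j,e_j\rangle .
\]
Neither the rank nor the norm of $R_t$ increases, so $\sum_jq_j\le\tr Q\le\tau$ for a deterministic $\tau\ge1$ depending only on $R_0$. Choose $i_0$ with $4^{i_0}\ge\tau$. The lower frame bound and Hadamard's inequality give
\begin{equation}\label{had}
2\log J(R)=\log\det(1+Q)\le\sum_j\log(1+\kappa q_j).
\end{equation}
Since $(1-B)^2\le1-B$, a jump multiplies $J$ by at most
\[
(1+\tr BQ)^{-1/2}\le1-\tfrac14\min(1,\tr BQ).
\]
So the drift of $J$ is at most $-JD$, where
\[
D=\frac16\sum_{j\le m}w_j\min(q_j,q_j^{1/4})+\frac W{4\tau}\sum_{j>m}q_j .
\]
For $\theta\ge1$, $w>0$ and $q\ge0$, we have
\[
\frac\theta2\log(1+\kappa q)-\frac w6\min(q,q^{1/4})\le C\theta\log_+(C\theta/w).
\]
Indeed, the left side is nonpositive if $w\ge12\kappa\theta$, and otherwise one maximizes over $q^{1/4}$. Also $\sum_j\log_+(C\theta/w_j)\le Cd\theta^{2/\alpha}$. With (\ref{had}), this shows that
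\[
D\ge\theta\log J-C_1d\theta^{1+2/\alpha}\qquad\text{for }1\le\theta\le W/(2\kappa\tau).
\]
The function $u(t)=d^{-1}\log\E J(R_t)$ is nonincreasing. By Jensen's inequality for $x\log x$, it satisfies $u'\le-\theta u+C_1\theta^{1+2/\alpha}$. While $u\ge2C_1$, take $\theta=(u/2C_1)^{\alpha/2}$. This is allowed if $W$ is chosen large enough in terms of $u(0)$ and $\tau$. We obtain
\[
u'\le-\tfrac12u\,(u/2C_1)^{\alpha/2},
\]
so $u(1)\le C_2$ whatever the value of $u(0)$. Let $\Pi$ be the spectral projection of $\mathcal L$ on $[0,d]$. Then $T=\Pi\Lambda(R_0)$ has Hilbert--Schmidt norm at most $e^d\,\E J(R_1)\le e^{Cd}$.

\medskip\noindent{\it Step 3: covering.}
Write $\delta=T\delta+\Pi(\delta-\Lambda(R_0)\delta)+(1-\Pi)\delta$. By (\ref{energy}),
\[
\|\delta\|_2\le\|T\delta\|_2+\rho+C(\rho\|\delta\|_2+\rho^2)^{1/2},
\]
and so $\|\delta\|_2\le2\|T\delta\|_2+C\rho$. Let $\Pi'$ project onto the right singular vectors of $T$ with singular value at least $1/4$. Its rank is at most $e^{Cd}$, and $\|T\delta\|_2\le\|\Pi'\delta\|_2+\|\delta\|_2/4$. Hence $\|\delta\|_2\le4\|\Pi'\delta\|_2+C\rho$.

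For $f,f'\in\F$, the function
\[
x\mapsto\inf_y\big\{(f-f')(y)+2L\rho^{\beta-1}\|x-y\|\big\}
\]
is bounded, $2L\rho^{\beta-1}$-Lipschitz, and uniformly within $2L\rho^\beta$ of $f-f'$. Therefore
\[
\|f-f'\|_2\le4\|\Pi'(f-f')\|_2+C\rho^\beta .
\]
Cut the ball of radius $M$ in the range of $\Pi'$ into pieces of diameter $\rho^\beta$. This gives $H(Cd^{-\beta(\alpha+1)})\le e^{Cd}$ and completes the proof.

\begin{thebibliography}{99}\small
\bibitem[Adcock et al.(2025)]{AMP} Adcock, B., Maier, G., Parhi, R. (2025). Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805.
\bibitem[Austin(2016)]{Austin} Austin, T. (2016). On the failure of concentration for the $\ell_\infty$-ball. {\it Israel J. Math.} 211, 221--238.
\bibitem[Bizeul and Klartag(2025)]{BK} Bizeul, P., Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.
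\bibitem[Bogachev(1998)]{Bog} Bogachev, V. I. (1998). {\it Gaussian Measures}. American Mathematical Society.
\bibitem[Cherfi(2009)]{Cherfi} Cherfi, M. (2009). Large deviations theorems in nonparametric regression on functional data. arXiv:0902.3137.
\bibitem[Dai et al.(2012)]{DRZ} Dai, D., Rigollet, P., Zhang, T. (2012). Deviation optimal learning using greedy $Q$-aggregation. {\it Ann. Statist.} 40, 1878--1905.
\bibitem[Dembo and Zeitouni(1998)]{DZ} Dembo, A., Zeitouni, O. (1998). {\it Large Deviations Techniques and Applications}, 2nd ed. Springer.
\bibitem[Ferraty and Vieu(2006)]{FV} Ferraty, F., Vieu, P. (2006). {\it Nonparametric Functional Data Analysis}. Springer.
\bibitem[Janson(1997)]{Janson} Janson, S. (1997). {\it Gaussian Hilbert Spaces}. Cambridge University Press.
\bibitem[Kadec and Snobar(1971)]{KS} Kadec, M. I., Snobar, M. G. (1971). Some functionals over a compact Minkowski space. {\it Math. Notes} 10, 694--696.
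\bibitem[Korostelev(1996)]{Kor} Korostelev, A. (1996). A minimaxity criterion in nonparametric regression based on large-deviations probabilities. {\it Ann. Statist.} 24, 1075--1083.
\bibitem[Kuelbs and Li(1993)]{KL} Kuelbs, J., Li, W. V. (1993). Metric entropy and the small ball problem for Gaussian measures. {\it J. Funct. Anal.} 116, 133--157.
\bibitem[Lanthaler(2024)]{Lan} Lanthaler, S. (2024). Operator learning of Lipschitz operators: an information-theoretic perspective. arXiv:2406.18794.
\bibitem[Ledoux and Talagrand(1991)]{LT} Ledoux, M., Talagrand, M. (1991). {\it Probability in Banach Spaces}. Springer.
\bibitem[Li and Linde(1999)]{LL} Li, W. V., Linde, W. (1999). Approximation, metric entropy and small ball estimates for Gaussian measures. {\it Ann. Probab.} 27, 1556--1578.
\bibitem[Liu(2026)]{Liu} Liu, Y. (2026). Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.
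\bibitem[Louani and Ould Maouloud(2011)]{LO} Louani, D., Ould Maouloud, S. M. (2011). Large deviation results for the nonparametric regression function estimator on functional data. arXiv:1111.5989.
\bibitem[Mas(2012)]{Mas} Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. {\it Electron. J. Stat.} 6, 1745--1778.
\bibitem[McEliece and Posner(1971)]{MP} McEliece, R. J., Posner, E. C. (1971). Hide and seek, data storage, and entropy. {\it Ann. Math. Statist.} 42, 1706--1716.
\bibitem[Meister(2016)]{Meister} Meister, A. (2016). Optimal classification and nonparametric regression for functional data. {\it Bernoulli} 22, 1729--1744.
\bibitem[Miller et al.(2013)]{MPX} Miller, G. L., Peng, R., Xu, S. C. (2013). Parallel graph decompositions using random shifts. {\it Proc. SPAA 2013}, 196--203.
\bibitem[Puhalskii and Spokoiny(1998)]{PS} Puhalskii, A., Spokoiny, V. (1998). On large-deviation efficiency in statistical inference. {\it Bernoulli} 4, 203--272.
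\bibitem[Yang and Barron(1999)]{YB} Yang, Y., Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. {\it Ann. Statist.} 27, 1564--1599.
\end{thebibliography}

\noindent{\small{\it Typographical correction.} In Step 1 of the upper bound in Section 3.4, the weights should read $w_j=(j/d)^{2\alpha}$ for $j\le d$ and $w_j=(j/d)^{\alpha/2}$ for $j>d$.}

\end{document}
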